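\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{asmtn}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\title{Large-scale sequential multiple testing with an arbitrary prior on the hypotheses: oracle optimality and a square-root threshold for adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Roy, De and Bhandari test $m$ hypotheses on sequentially observed vectors by stopping as soon as some decision has small posterior false discovery and nondiscovery rates. Their data-driven rule needs independent hypotheses, and they leave optimality open. We allow an arbitrary joint prior on the hypotheses, keep the levels fixed, and let $m\to\infty$. The noise is either independent across streams, from a compact identifiable family with separated null and alternative, or Gaussian with known weak correlations and simple hypotheses. For every prior, the oracle rule with a slightly modified final decision controls the realized false discovery and nondiscovery proportions up to any fixed margin. No test stops earlier while beating both levels by such a margin, except with vanishing probability. For independent noise we also determine the cost of knowing only that the prior is one of $J$ candidates. Up to the same margin, there is no cost if $\log J=o(\sqrt m)$, and the cost is at most one observation if $\log J=o(m)$. The order $\sqrt m$ is sharp: beyond it, for simple hypotheses and small levels, there are families on which no test matches the oracle. Finally, every prior has a perturbation, vanishing in total variation, that makes the rule asymptotically valid at every fixed configuration. The main tool is an inequality which shows, for independent noise, that a working prior gives the correct posterior null probabilities on average whenever its log marginal likelihood is within $o(\sqrt m)$ of the true one.
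\end{abstract}

\section{Introduction}

The hypotheses of a large experiment are rarely unrelated. Genes act in pathways, active voxels form regions, and affected districts lie next to one another. The standard error criteria in such problems are the false discovery rate (FDR, \citealp{BH95}) and the false nondiscovery rate (FNR, \citealp{GW02}), which are the means of the false discovery and nondiscovery proportions (FDP and FNP). \citet{SC09} showed how to exploit dependence under these criteria. They rank each hypothesis by its posterior probability of being null given all the data, which they call the local index of significance (LIS).

When the data arrive as a sequence of $m$-vectors, one must also decide when to stop. Tests with a common stopping time were studied by \citet{DB12} and \citet{SF17}. For FDR and FNR, first-order optimality was obtained by \citet{HB21} and second-order optimality by \citet{LS26}. In these results the levels tend to zero while $m$ is fixed or grows slowly. \citet{RDB23} considered the large-scale regime of fixed levels and $m\to\infty$. Their oracle rule stops when the LIS values first allow both posterior error rates to be controlled. For independent hypotheses they showed that the stopping time converges to a finite constant, and they justified a data-driven version by assuming that the posterior probabilities are estimated consistently. They noted that the rule appears to be optimal and left this for future work.

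Two questions remain. Is the oracle rule optimal under general dependence? How much must be known about the dependence in order to imitate it? Even for fixed sample sizes, the data-driven theory known to us treats one model at a time. Examples are independent hypotheses \citep{SC07}, hidden Markov chains \citep{SC09,ACG22}, hidden Ising fields \citep{SNK15} and block models \citep{RRV22}. It proceeds by estimating the model and using its structure to control the effect on the LIS. For realized error proportions, the closest optimality result is that of \citet{NW23}, for independent hypotheses and a fixed sample size.

In this article we answer both questions with no assumption on the joint law of the hypotheses. The noise must satisfy one of the two assumptions of Section 2, and error control and optimality are asymptotic, with an arbitrarily small margin in the levels. Our contributions, stated for independent noise, are as follows.
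I. A working prior whose log marginal likelihood is within $o(\sqrt m)$ of the true one gives consistent LIS values, on average over the hypotheses.
II. For every prior, the oracle rule controls FDP and FNP, and stops no later than any test that does so with a margin.
III. A data-driven rule matches the oracle over any $e^{o(\sqrt m)}$ priors. This covers hidden Ising fields on arbitrary graphs, including at phase transitions. The order $\sqrt m$ cannot be improved by any test.
IV. One extra observation suffices for $e^{o(m)}$ priors.
V. A vanishing perturbation of any working prior gives error control at every fixed configuration, and so under arbitrary misspecification.

The proofs use several ideas from other fields. For Gaussian noise, \citet{V10} equates relative entropy with the excess risk of a wrong prior, integrated over all noise levels. Revealing a few random labels is known to decorrelate a posterior, on average over the amount revealed \citep{M08}; see also \citet{BP22}. These averaged statements allow exceptional noise levels, and a test may stop at one of them. Our Theorem \ref{t1} holds at every sample size and without perturbation. It is proved by bounding the usual entropy dissipation of a noise semigroup from above. Contribution IV uses the differentiation behind the area theorem of coding theory \citep{MMRU09}. The lower bound in III uses random coding \citep{S48} and approximation of output statistics \citep{HV93}, at the $\sqrt m$ scale of \citet{St62}. The fixed point in V follows the neutral measures of \citet{L76} and the calibration argument of \citet{KF08}.

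Section 2 describes the model. Section 3 treats the oracle rule and Section 4 the data-driven rules. Section 5 gives the lower bound. The proofs are in Appendices A--G.

\section{Model Description}

Let $\Lambda_0$ and $\Lambda_1$ be disjoint nonempty compact subsets of a metric space, and let $\Lambda=\Lambda_0\cup\Lambda_1$. Stream $i\in[m]=\{1,\dots,m\}$ has a parameter $\lambda_i\in\Lambda$. We put $\theta_i=0$ if $\lambda_i\in\Lambda_0$ (the null) and $\theta_i=1$ otherwise. The hypotheses are \emph{simple} if $\Lambda_0$ and $\Lambda_1$ are single points. A \emph{prior} is any probability measure on $\Lambda^m$. Given $\bl=(\lambda_1,\dots,\lambda_m)$, the vectors $\bX_n=(X_n^1,\dots,X_n^m)$, $n\ge1$, are iid. We write $\PP_{\bl}$ for their law, and $\PP_\mu$ for the joint law when $\bl\sim\mu$. One of the following two assumptions is always in force.

\begin{asmtn}[Independent noise]\label{a1}
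Given $\bl$, the $X_n^i$ are independent, and $X_n^i$ has density $f_{\lambda_i}$ with respect to a $\sigma$-finite measure $dx$. The family $(f_\lambda)$ does not depend on $m$. For each $x$, the map $\lambda\mapsto f_\lambda(x)$ is positive and continuous. Distinct probability measures $G$ on $\Lambda$ give distinct mixture laws $f_G=\int f_\lambda\,dG(\lambda)$. In this case we put $\rho=m^{-1/2}$.
\end{asmtn}

\begin{asmtn}[Weakly correlated noise]\label{a2}
$\Lambda_0=\{0\}$ and $\Lambda_1=\{\lambda_*\}$ for a fixed real $\lambda_*\ne0$, and $\bX_n\sim N(\bl,\Sigma)$ with a known nonsingular correlation matrix $\Sigma$. The root mean square correlation $\rho=m^{-1}(\sum_{i,j}\Sigma_{ij}^2)^{1/2}$ tends to zero.
\end{asmtn}

Assumption \ref{a1} holds for any two distinct positive densities. By uniqueness of Fourier and Laplace transforms, it also holds for composite hypotheses in the normal and Cauchy location families and the exponential scale family. Neither assumption restricts the prior.

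A \emph{test} $(T,\bd)$ consists of a stopping time and a decision $\bd\in\{0,1\}^m$ based on $\bX_1,\dots,\bX_T$. Both may use independent randomization. With $R=\sum_i\delta_i$ rejections,
\[
FDP=\frac{\sum_i\delta_i(1-\theta_i)}{R\vee1},\qquad
FNP=\frac{\sum_i(1-\delta_i)\theta_i}{(m-R)\vee1}.
\]
Fix $\alpha,\beta\in(0,1)$. For a given test, let $\mathcal C(x)$ be the event that it stops with $FDP\le\alpha+x$ and $FNP\le\beta+x$. The letter $\eps$ denotes a fixed margin in $(0,\alpha\wedge\beta)$.

For a prior $\nu$, let $p_n^\nu$ be the marginal density of $(\bX_1,\dots,\bX_n)$. The LIS vector $\bt_n^\nu$ has coordinates
\[
t_{n,i}^\nu=\PP_\nu(\theta_i=0\mid\bX_1,\dots,\bX_n).
\]
We use $\mu$ for the true prior and $\nu$ for a working prior, and write $\ell_n=\log(p_n^\mu/p_n^\nu)$, evaluated at the data. For $\mathbf x\in\mathbb R^m$ let $|\mathbf x|_m=m^{-1}\sum_i|x_i|$. A \emph{modulus} is a nonnegative concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0+)=0$ that depends only on $(f_\lambda)$ and $\Lambda_0,\Lambda_1$, or on $\lambda_*$. Limits are taken as $m\to\infty$. Priors may vary arbitrarily with $m$, so a limit that holds for all priors holds uniformly.

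\section{Oracle rule for an arbitrary prior}

Algorithm 1 describes the rule with working prior $\nu$. The \emph{oracle rule} is the case $\nu=\mu$. For a decision $\bd$ with $R$ rejections, the \emph{trimmed} decision $[\bd]_\eps$ is $\zero$ if $R<\eps m/2$, is $\one$ if $m-R<\eps m/2$, and is $\bd$ otherwise.

\begin{algorithm}
\caption{The LIS rule with working prior $\nu$.}
\begin{algorithmic}
\State Draw $U_1,\dots,U_m$ independently and uniformly from $(0,1)$.
\For{looks $n=1,2,\dots$}
\State Sort the coordinates of $\bt_n^\nu$ as $t^{(1)}\le\dots\le t^{(m)}$.
\State For $0\le s\le m$, let $\bd_{n,s}^\nu$ reject the $s$ smallest values of $t_{n,i}^\nu+U_i/m$.
\If{$\sum_{l\le s}t^{(l)}\le\alpha s$ and $\sum_{l>s}(1-t^{(l)})\le\beta(m-s)$ for some $s$}
\State Take the smallest such $s$. Stop with $\tau^\nu=n$ and report $[\bd_{n,s}^\nu]_\eps$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

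\paragraph{Discussion 1:} The stopping condition is the condition $\mathrm r_n+\mathrm a_n\ge m$ of \citet{RDB23}, with the posterior taken given all past data. Only the final decision is modified. The $U_i$ break near ties at random, which is needed for Theorem \ref{t5}. Trimming avoids very small denominators, for which a realized proportion need not be close to its posterior mean.

We call the rule \emph{valid} under $\mu$ if $\PP_\mu(\mathcal C(\eps))\to1$ for every $\eps$. We call it \emph{optimal} under $\mu$ if, for every $\eps$,
\begin{equation}\label{opt}
\sup_{(T,\bd)}\PP_\mu\bigl(T<\tau^\nu\text{ and $(T,\bd)$ satisfies }\mathcal C(-\eps)\bigr)\to0 .
\end{equation}
The supremum is over all tests, including those that know $\mu$. The following inequality is the basis of the article.

\begin{theorem}\label{t1}
Suppose Assumption \ref{a1} or \ref{a2} holds. There is a modulus $\omega$ such that, for all $m,n\ge1$, all priors $\mu,\nu$ and all $K\ge0$,
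\begin{equation}\label{main}
E_\mu|\bt_n^\mu-\bt_n^\nu|_m\le\omega\bigl(\PP_\mu(\ell_n>K)+(K+1)\rho\bigr).
\end{equation}
For simple hypotheses one can take $\omega(x)=C\sqrt x$.
\end{theorem}

The proof is in Appendix \ref{pA}. For independent noise the idea is as follows. Replacing a few observations by pure noise brings the two marginal laws closer, at a rate that measures the disagreement between the two posteriors. But replacing $o(\sqrt m)$ randomly chosen observations hardly changes either law. So the rate is small, and the posteriors must agree.

We apply the inequality first to a prior and its own conditional versions. This settles the behavior of the oracle.

\begin{theorem}\label{t2}
Suppose Assumption \ref{a1} or \ref{a2} holds. For every prior $\mu$, the oracle rule is valid and optimal under $\mu$. Further, $\PP_\mu(\tau^\mu>n)\le Ce^{-\kappa n}$ for constants $C,\kappa>0$ that do not depend on $m$, $n$ or $\mu$. Consequently
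\[
E_\mu\tau^\mu\le E_\mu T+o(1)
\]
for every test $(T,\bd)$ with $\PP_\mu(\mathcal C(-\eps))\to1$ for some $\eps$.
\end{theorem}

The proof is in Appendix \ref{pB}.

\paragraph{Discussion 2:} Competitors are judged by their realized proportions. If only FDR and FNR are constrained, a test can gain by occasionally making a very poor decision, even for independent hypotheses \citep{NW23}. We do not claim optimality in that larger class.

Some restriction on the noise is necessary. Suppose that $\alpha+\beta<1$, that all noise correlations equal a fixed number in $(0,1)$, and that $\bth$ is $\zero$ or $\one$ with equal probability. Then there is in effect one hypothesis, with bounded information per observation. The oracle rule has $FDP=1$ with probability bounded away from zero.

\section{Data-driven rules under unknown dependence}

\subsection{Data-driven Rule}

When $\mu$ is unknown, we run Algorithm 1 with an average $\nu$ of candidate priors. Then $\bt_n^\nu$ is the average of the candidates' LIS vectors, weighted by their marginal likelihoods. Let $\tau^\mu(x)$ denote the oracle stopping time at levels $(\alpha+x,\beta+x)$.

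\begin{theorem}\label{t3}
Suppose Assumption \ref{a1} or \ref{a2} holds, and $\rho\,\ell_n\to0$ in $\PP_\mu$-probability for each fixed $n$. Then the rule with working prior $\nu$ is valid and optimal under $\mu$. Further, for every $\eps$,
\[
\PP_\mu\bigl(\tau^\mu(\eps)\le\tau^\nu\le\tau^\mu(-\eps)\bigr)\to1 .
\]
\end{theorem}

\begin{corollary}\label{c1}
In each of the following cases there is one working prior for which Theorem \ref{t3} applies to every $\mu$ in the class.
\begin{enumerate}
\item[(a)] $\mu$ is one of $J$ given priors, and $\log J=o(1/\rho)$.
\item[(b)] The hypotheses are simple, and the law of $\bth$ is proportional to $\exp\{\sum_{j=1}^p\phi_jH_j(\bth)\}$ with known functions $H_j$ and unknown $\phi_j$. Here $|H_j|,|\phi_j|\le m^a$ for a fixed $a>0$, and $p\log m=o(1/\rho)$.
\item[(c)] Assumption \ref{a1} holds with $f_\lambda=N(\lambda,1)$ and $\Lambda_0=\{0\}$. The law of $\bth$ is as in (b). Given $\bth$, the nonzero effects are iid from an unknown distribution on $\Lambda_1$.
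\end{enumerate}
\end{corollary}

The proofs are in Appendix \ref{pC}.

\paragraph{Discussion:} Cases (b) and (c) include the Ising model on any given graph, with unknown interaction and external field. There is no condition of stationarity, mixing or high temperature. The parameters $\phi_j$ need not be identifiable. Consistency of the estimated LIS values, which \citet{RDB23} assume, is here a consequence of \eqref{main}.

\subsection{Staggered Rule}

Much larger classes can be handled with one more observation. Before sampling, draw $W$ uniformly from $(0,1)$. Given $W$, put each stream in a set $A$ independently with probability $W$. The \emph{staggered rule} is Algorithm 1 with the LIS values at look $n$ computed from
\[
\bX_1,\dots,\bX_n\quad\text{and}\quad(X_{n+1}^i)_{i\in A}.
\]
If it stops at look $\tau^\nu$, its sample size is $N^\nu=\tau^\nu+1$.

\begin{theorem}\label{t4}
Suppose Assumption \ref{a1} holds, and $E_\mu\ell_n=o(m)$ for each fixed $n$. Then the staggered rule is valid under $\mu$, and \eqref{opt} holds with $\tau^\nu=N^\nu-1$. In particular, for every $\eps$,
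\[
\PP_\mu\bigl(N^\nu\le\tau^\mu(-\eps)+1\bigr)\to1,
\]
where $\tau^\mu$ refers to the ordinary oracle rule. The condition holds if $\mu$ is one of $J$ priors with average $\nu$ and $\log J=o(m)$.
\end{theorem}

The proof is in Appendix \ref{pD}.

\subsection{Strong Control}

A rule based on a badly wrong prior can have large errors. The next theorem shows that a very small change of the prior removes this risk and keeps the optimality.

\begin{theorem}\label{t5}
Consider Algorithm 1 under Assumption \ref{a1} or \ref{a2}, or the staggered rule under Assumption \ref{a1}. There is a sequence $\gamma_m\to0$ with the following property. For every prior $\nu$ there is a prior $\xi$ such that the rule with working prior $\nu^*=(1-\gamma_m)\nu+\gamma_m\xi$ satisfies
\[
\inf_{\bl\in\Lambda^m}\PP_{\bl}(\mathcal C(\eps))\to1\qquad\text{for every }\eps .
\]
If $(\mu,\nu)$ satisfies the condition of Theorem \ref{t3} or \ref{t4}, then so does $(\mu,\nu^*)$.
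\end{theorem}

The proof is in Appendix \ref{pE}.

\paragraph{Discussion:} Thus a single LIS rule is valid under every prior and optimal on a chosen class. If it is run at levels $(\alpha-2\eps,\beta-2\eps)$, with $\eps$ small, and forced to stop by look $m$, then for all large $m$ it has $FDR\le\alpha$ and $FNR\le\beta$ at every $\bl$. Theorem \ref{t5} proves that $\xi$ exists but gives no algorithm for finding it. More generally, our results concern statistical cost. LIS values under a general prior may be expensive to compute.

\section{Comparison with all competitors}

For independent noise, Corollary \ref{c1}(a) allows $\log J=o(\sqrt m)$. We now show that no method can improve this order. For simple hypotheses with densities $f_0$ and $f_1$, let $B_n=\frac12\int\min(f_0^{\otimes n},f_1^{\otimes n})>0$. This is the Bayes error of one stream after $n$ observations under equal prior weights.

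\begin{theorem}\label{t6}
Suppose Assumption \ref{a1} holds with simple hypotheses. Fix $n$ and $\eps$ such that $\max(\alpha,\beta)+\eps<B_n$, and let $a_m\to\infty$ arbitrarily slowly. There are priors $\mu_1,\dots,\mu_J$ with $\log J\le a_m\sqrt m$ such that
\begin{gather}
\min_j\PP_{\mu_j}(\tau^{\mu_j}\le n)\to1,\label{lb1}\\
\sup_{(T,\bd)}\frac1J\sum_{j=1}^J\PP_{\mu_j}\bigl(\{T\le n\}\cap\mathcal C(\eps)\bigr)\to0.\label{lb2}
\end{gather}
The tests in \eqref{lb2} may depend on the family but not on $j$.
\end{theorem}

The proof is in Appendix \ref{pF}.

\paragraph{Discussion:} On these families the oracle has stopped by time $n$, while a valid test that does not know $j$ must almost always continue. Together with Theorem \ref{t4}, this shows that the worst-case cost of adaptation is exactly one observation when $\sqrt m\ll\log J\ll m$, up to the margin in the levels. It also shows that $\rho=m^{-1/2}$ in \eqref{main} cannot be replaced by a sequence of smaller order.

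The order $o(m)$ in Theorem \ref{t4} cannot be raised to $O(m)$ either. For the $2^m$ point masses the oracle stops at time $1$. Their average is the uniform prior, for which the last step of Appendix \ref{pF} gives \eqref{lb2}. Here $n$ can be made as large as we wish by taking small levels.

\appendix

\section{Proof of Theorem 1}\label{pA}

Write $Y$ for the data and $\ell=\ell_n$. Under Assumption \ref{a1} the proof below also works when stream $i$ is observed any fixed number $n_i\ge1$ of times. We use this extension for the staggered rule.

Choose a smooth $w:\mathbb R\to[0,1]$ with $w=1$ on $(-\infty,K+1]$ and $w=0$ on $[K+2,\infty)$. Put
\[
h(u)=\int_0^uw(v)\,dv,\qquad g(u)=\int_{-\infty}^ue^vw(v)\,dv .
\]
All lemmas are proved in Appendix \ref{pG}.

\begin{lemma}\label{l1}
If $S=S(\bl,Y)$ satisfies $E_{\bl}e^{|S|/\sigma}\le3$ for every $\bl$, then
\[
E_\nu[g(\ell)S]-E_\mu[h(\ell)S]\le11\sigma(K+1).
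\]
\end{lemma}

Under each assumption we shall find such an $S$ and an operator $\mathcal L$ with
\begin{equation}\label{ibp}
E[\mathcal L\varphi(Y)]=E[\varphi(Y)S],
\end{equation}
both for $\varphi=g\circ\ell$ under $\PP_\nu$ and for $\varphi=h\circ\ell$ under $\PP_\mu$. Since $p_n^\nu=e^{-\ell}p_n^\mu$, Lemma \ref{l1} then gives
\begin{equation}\label{diss}
E_\mu\bigl[e^{-\ell}\mathcal L(g\circ\ell)-\mathcal L(h\circ\ell)\bigr]\le11\sigma(K+1).
\end{equation}

\paragraph{Independent noise.} Let $c=\int\min_\lambda f_\lambda(x)\,dx\in(0,1]$ and $q=c^{-1}\min_\lambda f_\lambda$. Then $q$ is a positive density and $q/f_\lambda\le1/c$. Let $y^{i,x}$ be the data $y$ with the first observation of stream $i$ replaced by $x$. Define
\[
\mathcal L\varphi(y)=\sum_i\int\{\varphi(y^{i,x})-\varphi(y)\}q(x)\,dx,\qquad
S=\sum_i\Bigl(\frac{q(X_1^i)}{f_{\lambda_i}(X_1^i)}-1\Bigr).
\]
A change of density in one coordinate gives \eqref{ibp} for every integrable $\varphi$. Given $\bl$, the terms of $S$ are independent, centered, and confined to intervals of length $1/c$. With $\sigma=\sqrt m/c$, Hoeffding's lemma gives $E_{\bl}e^{|S|/\sigma}\le2e^{1/8}<3$.

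Put $\Delta_i(x)=\ell(Y^{i,x})-\ell(Y)$. The expression inside the expectation in \eqref{diss} equals
\[
\sum_i\int\Bigl\{\int_0^{\Delta_i(x)}(e^v-1)\,w(\ell+v)\,dv\Bigr\}q(x)\,dx .
\]
The term in braces is nonnegative for either sign of $\Delta_i(x)$. If $\ell\le K$, it is at least $\min(\Delta_i(x)^2,1)/e$, because then $w(\ell+v)=1$ for $v\le1$, and $e^u-1-u\ge u^2/e$ on $[-1,1]$. Hence
\begin{equation}\label{loo}
\frac1m\sum_iE_\mu\int\min(\Delta_i(x)^2,1)\,q(x)\,dx\le\PP_\mu(\ell>K)+\frac{11e}{c}(K+1)\rho .
\end{equation}

It remains to interpret the left side. For probability measures $G,H$ on $\Lambda$, let $r=f_G/f_H$, and let $G(\cdot\mid x)$ be the posterior after one observation $x$. Define
\begin{align*}
d(G,H)&=|G(\Lambda_0)-H(\Lambda_0)|+\int|G(\Lambda_0\mid x)-H(\Lambda_0\mid x)|\,f_G(x)\,dx,\\
\mathcal I(G,H)&=\iint\min\{(\log r(x')-\log r(x))^2,1\}\,f_G(x)q(x')\,dx\,dx' .
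\end{align*}
We write $\KL$ for relative entropy.

\begin{lemma}\label{l2}
Under Assumption \ref{a1} there is a modulus $\omega_0$ such that $d(G,H)\le\omega_0(\mathcal I(G,H))$ and $d(G,H)\le\omega_0(\KL(f_G\|f_H))$ for all $G,H$. For simple hypotheses, also $d\le C\sqrt{\mathcal I}$.
\end{lemma}

Let $G_i$ and $H_i$ be the posteriors of $\lambda_i$ under $\mu$ and $\nu$, given all the data except $X_1^i$. The corresponding conditional densities of $X_1^i$ are $f_{G_i}$ and $f_{H_i}$. So the $i$th expectation in \eqref{loo} is $E_\mu\mathcal I(G_i,H_i)$. Also $t_{n,i}^\mu=G_i(\Lambda_0\mid X_1^i)$ and $t_{n,i}^\nu=H_i(\Lambda_0\mid X_1^i)$, whence $E_\mu|t_{n,i}^\mu-t_{n,i}^\nu|\le E_\mu d(G_i,H_i)$. Lemma \ref{l2} and Jensen's inequality prove \eqref{main} with $\omega(x)=\omega_0(11ex/c)$, and with $C\sqrt x$ for simple hypotheses.

\paragraph{Correlated noise.} By sufficiency take $Y$ to be the sample mean, so that $Y\sim N(\bl,\Gamma)$ with $\Gamma=\Sigma/n$. Define
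\[
\mathcal L\varphi=\operatorname{tr}(\Gamma^2\nabla^2\varphi),\qquad S=\|Y-\bl\|_2^2-\operatorname{tr}\Gamma .
\]
Both priors have finite support, so $\ell$ has bounded first and second derivatives. Integrating by parts twice gives \eqref{ibp}. Given $\bl$, we have $S=\sum_j\chi_j(Z_j^2-1)$, where the $Z_j$ are iid standard normal and the eigenvalues $\chi_j$ of $\Gamma$ satisfy $\sum_j\chi_j^2\le m^2\rho^2$. Recall that $Ee^{u(Z_1^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. Thus $\sigma=4m\rho$ gives $E_{\bl}e^{|S|/\sigma}\le2e^{1/8}<3$.

By the chain rule,
\[
e^{-\ell}\mathcal L(g\circ\ell)-\mathcal L(h\circ\ell)=w(\ell)\|\Gamma\nabla\ell\|_2^2 .
\]
Differentiating the two mixture densities gives
\[
\Gamma\nabla\ell=E_\mu[\bl\mid Y]-E_\nu[\bl\mid Y]=\lambda_*(\bt_n^\nu-\bt_n^\mu).
\]
So \eqref{diss} yields
\[
m^{-1}E_\mu\|\bt_n^\mu-\bt_n^\nu\|_2^2\le\PP_\mu(\ell>K)+44\lambda_*^{-2}(K+1)\rho .
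\]
The Cauchy--Schwarz inequality completes the proof.\qed

\section{Proof of Theorem 2}\label{pB}

The four lemmas of this appendix apply both to Algorithm 1 and, under Assumption \ref{a1}, to the staggered rule. For $x,y\ge0$ and $\bt\in[0,1]^m$, say that $\bd$ \emph{meets $(x,y)$ for $\bt$} if
\[
\sum_i\delta_it_i\le x\sum_i\delta_i,\qquad\sum_i(1-\delta_i)(1-t_i)\le y\sum_i(1-\delta_i).
\]
For $\bt=\one-\bth$ this means $FDP\le x$ and $FNP\le y$. For a given number of rejections, both left sides are smallest when the smallest $t_i$ are rejected. Hence $\tau^\nu$ is the first $n$ at which some decision meets $(\alpha,\beta)$ for $\bt_n^\nu$. Put $b=(\alpha\wedge\beta)/2$.

\begin{lemma}\label{l3}
Let $\bd$ meet $(x,y)$ for $\bt$, and let $\bt'\in[0,1]^m$. Suppose that $|\sum_i\delta_i(t_i-t_i')|$ and $|\sum_i(1-\delta_i)(t_i-t_i')|$ are at most $m\eps^2/4$, as is the case when $|\bt-\bt'|_m\le\eps^2/4$. Then $[\bd]_\eps$ meets $(x+3\eps/4,\,y+3\eps/4)$ for $\bt'$.
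\end{lemma}

\begin{lemma}\label{l4}
There are $\kappa>0$ and decisions $\bd_n^\circ$, based on $\bX_1,\dots,\bX_n$, such that $E_{\bl}|\bd_n^\circ-\bth|_m\le e^{-\kappa n}$ for all $m$, $n$ and $\bl$.
\end{lemma}

A \emph{decision at look $n$} is a function of the data used at that look and of independent randomization. Its discrepancy is
\[
D_n^\nu(\bd)=\frac1m\sum_i\delta_i(1-\theta_i-t_{n,i}^\nu).
\]
Let $M_n^\nu(\bd)$ be the maximum of $|D_n^\nu|$ over the decisions $\bd,\bd_n^\circ,\bd_{n,0}^\nu,\dots,\bd_{n,m}^\nu$ and their complements.

\begin{lemma}\label{l5}
There is a sequence $\eta_m\to0$ such that, for all $\mu$, $\nu$, $n$ and every decision $\bd$ at look $n$,
\[
E_\mu M_n^\nu(\bd)\le\eta_m+E_\mu|\bt_n^\mu-\bt_n^\nu|_m .
\]
\end{lemma}

\begin{lemma}\label{l6}
If $E_\mu M_n^\nu(\zero)\to0$ for each $n$, then the rule with working prior $\nu$ is valid under $\mu$, and for each $N$,
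\begin{equation}\label{tight}
\limsup_m\PP_\mu(\tau^\nu>N)\le4b^{-2}e^{-\kappa N}.
\end{equation}
If $\sup_{\bd}E_\mu M_n^\nu(\bd)\to0$ for each $n$, then \eqref{opt} also holds.
\end{lemma}

Lemmas \ref{l5} and \ref{l6} with $\nu=\mu$ give validity and optimality. For the tail bound, conditioning on the data gives
\[
E_\mu|(\one-\bd_n^\circ)-\bt_n^\mu|_m=E_\mu|\bd_n^\circ-\bth|_m\le e^{-\kappa n}.
\]
The decision $\bd_n^\circ$ meets $(0,0)$ for $\one-\bd_n^\circ$. By Lemma \ref{l3} with $\eps=b$ and Markov's inequality, $\PP_\mu(\tau^\mu>n)\le4b^{-2}e^{-\kappa n}$.

Finally, a test as in the theorem has $\PP_\mu(T<\tau^\mu)\to0$ by \eqref{opt}. Now $E_\mu\tau^\mu\le E_\mu T+E_\mu[\tau^\mu;\,T<\tau^\mu]$, and the last term tends to zero by the tail bound.\qed

\section{Proof of Theorem 3}\label{pC}

For fixed $n$ choose $K=K_m\ge0$ with $K\rho\to0$ and $\PP_\mu(\ell_n>K)\to0$. Theorem \ref{t1} gives $E_\mu|\bt_n^\mu-\bt_n^\nu|_m\to0$. Validity and optimality follow from Lemmas \ref{l5} and \ref{l6}.

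Suppose that $\tau^\nu\le N$ and that $|\bt_n^\mu-\bt_n^\nu|_m\le\eps^2/4$ for all $n\le N$. Lemma \ref{l3}, used once in each direction, gives $\tau^\mu(\eps)\le\tau^\nu\le\tau^\mu(-\eps)$. Let $m\to\infty$ and then $N\to\infty$, using \eqref{tight}.\qed

\begin{proof}[Proof of Corollary \ref{c1}]
Since $\PP_\mu(\ell_n<-u)\le e^{-u}$, only upper bounds on $\ell_n$ are needed.

(a) The average of the $J$ priors gives $\ell_n\le\log J$.

(b) Round each $\phi_j$ to a grid of mesh $1/(pm^a)$. The exponent changes by at most $1$, so each probability changes by a factor of at most $e^2$. The grid has $e^{O(p\log m)}$ points. The average over the grid gives $\ell_n\le O(p\log m)$.

(c) For fixed $n$, the mixtures of $N(\lambda,1/n)$ over a compact set have $L^1$ metric entropy $O(\log^2(1/u))$ at radius $u$ \citep[Theorem 3.1]{GV01}. So there is a set $\mathcal N_n$ of $e^{O(\log^2m)}$ distributions on $\Lambda_1$ whose mixtures form an $m^{-2}$-net. Let $\nu$ choose $n$ with probability $2^{-n}$, and then choose uniformly a member of $\mathcal N_n$ and a point of the grid in (b).

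Fix $n$, and let $\mu'$ be $\mu$ with its effect distribution replaced by the nearest member of $\mathcal N_n$. Conditioning on $\bth$ and using sufficiency of the stream means, we get $\|p_n^\mu-p_n^{\mu'}\|_1\le1/m$. Therefore $\PP_\mu(p_n^\mu>2p_n^{\mu'})\le2/m$. Moreover $\mu'\le e^K\nu$ with $K=O(p\log m+\log^2m)=o(\sqrt m)$. So $\ell_n\le K+\log2$ with probability tending to one.
\end{proof}

\section{Proof of Theorem 4}\label{pD}

We show that the staggered LIS values satisfy
\begin{equation}\label{stag}
E_\mu|\bt_n^\mu-\bt_n^\nu|_m\le\omega_0(E_\mu\ell_{n+1}/m).
\end{equation}
For $B\subseteq[m]$, let $Y_B$ consist of $\bX_1,\dots,\bX_n$ and $(X_{n+1}^i)_{i\in B}$. Let $k(B)$ be the relative entropy of the law of $Y_B$ under $\mu$ with respect to its law under $\nu$. Then $0\le k(B)\le k([m])=E_\mu\ell_{n+1}$, which we may assume finite.

Fix $A$ and $i$. Let $G$ and $H$ be the posteriors of $\lambda_i$ given $Y_{A\setminus\{i\}}$ under $\mu$ and $\nu$. The chain rule gives
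\[
k(A\cup\{i\})-k(A\setminus\{i\})=E_\mu\KL(f_G\|f_H).
\]
For this $A$, the mean of $|t_{n,i}^\mu-t_{n,i}^\nu|$ is at most $E_\mu d(G,H)$. Indeed, the first term of $d$ covers the case $i\notin A$ and the second covers $i\in A$. By Lemma \ref{l2} and Jensen's inequality, this mean is at most $\omega_0(k(A\cup\{i\})-k(A\setminus\{i\}))$.

Next, $E[k(A)\mid W=u]$ is a polynomial in $u$ with derivative
\[
\sum_iE\bigl[k(A\cup\{i\})-k(A\setminus\{i\})\mid W=u\bigr].
\]
The integral of this derivative over $(0,1)$ is $k([m])-k(\emptyset)\le E_\mu\ell_{n+1}$. Averaging over $A$ and $i$, with Jensen's inequality once more, proves \eqref{stag}.

Lemmas \ref{l5} and \ref{l6} now give validity and \eqref{opt}. For the displayed claim of the theorem, apply \eqref{opt} to the ordinary oracle rule run at levels $(\alpha-\eps,\beta-\eps)$, with a trimming parameter that is at most $\eps/2$ and smaller than both levels. By Theorem \ref{t2} this test satisfies $\mathcal C(-\eps/2)$ with probability tending to one. Finally, $\ell_n\le\log J$ if $\nu$ is an average of $J$ priors that include $\mu$.\qed

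\section{Proof of Theorem 5}\label{pE}

We use the minimax inequality of \citet{F72}. Let $\mathcal P$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Phi:\mathcal P\times\mathcal P\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second. Then some $\xi\in\mathcal P$ satisfies $\sup_\zeta\Phi(\xi,\zeta)\le\sup_\zeta\Phi(\zeta,\zeta)$.

Take $\mathcal P$ to be the set of priors with the weak topology. With $\eta_m>0$ from Lemma \ref{l5}, put $\gamma_m=\min(\sqrt{\eta_m},1/2)$ and $\nu_\xi=(1-\gamma_m)\nu+\gamma_m\xi$. Define
\[
\Phi(\xi,\zeta)=\sum_{n\ge1}2^{-n}E_\zeta M_n^{\nu_\xi}(\zero).
\]
This function is linear in $\zeta$. To check continuity in $\xi$, let $\xi_k\to\xi$. The likelihood is positive and continuous in $\bl$, and $\bth$ is a continuous function of $\bl$. So the LIS values converge at every data point. Almost surely the $m$ limits $t_{n,i}^{\nu_\xi}+U_i/m$ are distinct, so the decisions $\bd_{n,s}$ under $\nu_{\xi_k}$ eventually agree with those under $\nu_\xi$. Since $0\le M_n\le1$, bounded convergence gives $\Phi(\xi_k,\zeta)\to\Phi(\xi,\zeta)$.

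Because $\gamma_m\zeta\le\nu_\zeta$, Lemma \ref{l5} with both priors equal to $\nu_\zeta$ gives $\gamma_m\Phi(\zeta,\zeta)\le\eta_m$ for every $\zeta$. Take $\xi$ from Fan's inequality, put $\nu^*=\nu_\xi$, and let $\zeta$ range over point masses. For each $n$,
\[
\sup_{\bl}E_{\bl}M_n^{\nu^*}(\zero)\le2^n\eta_m/\gamma_m\to0 .
\]
By Lemma \ref{l6} the rule is valid along every sequence of point masses, which is the first claim. The second holds because $\nu^*\ge\nu/2$, so that $\ell_n$ increases by at most $\log2$, while $\PP_\mu(\ell_n<-u)\le e^{-u}$ for any working prior.\qed

\section{Proof of Theorem 6}\label{pF}

We identify $\bl$ with $\bth$. Let $\pi$ be the uniform prior on $\{0,1\}^m$, let $Y=(\bX_1,\dots,\bX_n)$, and put
\[
\imath(\bth,Y)=\log\frac{p_n^{\bth}(Y)}{p_n^\pi(Y)},
\]
where $p_n^{\bth}$ is the density given $\bth$. Under $\PP_\pi$ this is a sum of $m$ iid terms. Each term is at most $\log2$ and is below $-u$ with probability at most $e^{-u}$, so it has finite variance. Let $I$ be its mean, and put $v=a_m\sqrt m/4$. By Chebyshev's inequality, the event $\mathcal E=\{|\imath(\bth,Y)-mI|\le v\}$ has probability tending to one.

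\paragraph{The family.} Put $Q=\lceil e^{mI-2v}\rceil$ and $J=\lceil e^{3v}\rceil$, so that $\log J\le a_m\sqrt m$ for large $m$. Draw $JQ$ independent vectors from $\pi$ and divide them into $J$ groups of size $Q$. Let $\mu_j$ be the empirical distribution of group $j$, and let $\bar\mu=J^{-1}\sum_j\mu_j$.

Choose one of the $JQ$ positions uniformly. Call its group $j$ and its vector $\bth$, and generate $Y$ from $\bth$. After averaging over the random family, $(\bth,Y)$ has law $\PP_\pi$. The vector $\bth'$ in any other position is independent of $(\bth,Y)$, and
\[
E[e^{\imath(\bth',Y)}\mid\bth,Y]=1 .
\]
This has two consequences.

First, the posterior weight under $\mu_j$ of the other positions in group $j$ is at most $e^{-\imath(\bth,Y)}\sum e^{\imath(\bth',Y)}$, where the sum runs over these $Q-1$ positions. On $\mathcal E$, its conditional mean is at most $(Q-1)e^{-mI+v}\le e^{-v}$.

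Second, $p_n^{\bar\mu}(Y)/p_n^\pi(Y)$ is the average of $e^{\imath(\cdot,Y)}$ over all positions. On $\mathcal E$, the true position contributes at most $e^{mI+v}/(JQ)\le1$. The contribution of the others has mean at most $1$, so it exceeds $m$ with probability at most $1/m$.

It follows that the mean over the random family of
\begin{equation}\label{two}
\frac1J\sum_jE_{\mu_j}|\bt_n^{\mu_j}-(\one-\bth)|_m+\PP_{\bar\mu}\bigl(p_n^{\bar\mu}>(1+m)p_n^\pi\bigr)
\end{equation}
tends to zero. Fix a family for which \eqref{two} is at most its mean.

\paragraph{The oracle stops.} The decision $\bth$ meets $(0,0)$ for $\one-\bth$. By Lemma \ref{l3}, $\tau^{\mu_j}\le n$ whenever $|\bt_n^{\mu_j}-(\one-\bth)|_m\le b^2/4$. Hence $J^{-1}\sum_j\PP_{\mu_j}(\tau^{\mu_j}>n)\to0$. Discarding a vanishing fraction of the priors gives \eqref{lb1}. This changes the average in \eqref{lb2} by $o(1)$, so it is enough to prove \eqref{lb2} for the full family.

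\paragraph{No competitor stops.} Apply Theorem \ref{t1} with true prior $\bar\mu$, working prior $\pi$ and $K=\log(1+m)$. By \eqref{two} it gives $E_{\bar\mu}|\bt_n^{\bar\mu}-\bt_n^\pi|_m\to0$. By Lemma \ref{l5}, $\sup_{\bd}E_{\bar\mu}M_n^\pi(\bd)\to0$. For any decision $\bd$ at look $n$,
\begin{align*}
\max(FDP,FNP)&\ge|\bd-\bth|_m\\
&=\frac1m\sum_i\{\delta_it_{n,i}^\pi+(1-\delta_i)(1-t_{n,i}^\pi)\}+D_n^\pi(\bd)-D_n^\pi(\one-\bd)\\
&\ge\frac1m\sum_i\min(t_{n,i}^\pi,1-t_{n,i}^\pi)-2M_n^\pi(\bd).
\end{align*}
Under $\PP_\pi$ the last sum has bounded iid terms with mean $B_n$. So any fixed deviation of their average from $B_n$ has exponentially small probability. By the second term of \eqref{two}, this average also converges to $B_n$ in $\PP_{\bar\mu}$-probability. For a test $(T,\bd)$, the decision that equals $\bd$ on $\{T\le n\}$ and $\zero$ elsewhere is a decision at look $n$. Since $B_n>\max(\alpha,\beta)+\eps$, \eqref{lb2} follows.\qed

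\section{Proof of Lemmas}\label{pG}

\begin{proof}[Proof of Lemma \ref{l1}]
We have $0<g(\ell)\le\min(e^\ell,e^{K+2})$, so $E_\nu g(\ell)\le1$. Apply the inequality $xy\le x\log x+e^y$ with $x=g(\ell)$ and $y=|S|/\sigma$. This gives $E_\nu[g(\ell)|S|]\le\sigma(K+5)$.

Next, $h(\ell)=\ell$ if $\ell\le0$, and $0\le h(\ell)\le K+2$ otherwise. As $\PP_\mu(\ell<-u)\le e^{-u}$, we get $E_\mu h(\ell)^2\le(K+2)^2+2\le(K+3)^2$. Also $E_\mu S^2\le4\sigma^2$, because $e^{|y|}\ge1+y^2/2$. Thus $E_\mu|h(\ell)S|\le2\sigma(K+3)$. The two bounds add up to $\sigma(3K+11)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
The pairs $(G,H)$ form a compact metrizable space under weak convergence. If $G_k\to G$, then $f_{G_k}\to f_G>0$ pointwise, and in $L^1$ by Scheff\'e's lemma. Since $\Lambda_0$ is open and closed in $\Lambda$, also $G_k(\Lambda_0)\to G(\Lambda_0)$ and $G_k(\Lambda_0\mid x)\to G(\Lambda_0\mid x)$. Hence $d$ is continuous. By Fatou's lemma, $\mathcal I$ and $\KL=\int(f_G\log r-f_G+f_H)$ are lower semicontinuous.

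If $\mathcal I$ or $\KL$ vanishes, then $r$ is constant almost everywhere. This forces $f_G=f_H$, so $G=H$ and $d=0$. Therefore, for each $u>0$, there is $c_u>0$ such that $\min(\mathcal I,\KL)\ge c_u$ on the compact set $\{d\ge u\}$. As $d\le2$, we may take $\omega_0(x)=\inf_{u>0}(u+2x/c_u)$.

For simple hypotheses, let $G$ and $H$ put masses $z$ and $z'$ on the alternative, and let $L=f_1/f_0$. The integrand in $d$ is at most $|z-z'|(f_0+|f_1-f_0|)$, so $d\le4|z-z'|$. Moreover
\[
\log r(x')-\log r(x)=\int_{z'}^z\frac{L(x')-L(x)}{(1-u+uL(x'))(1-u+uL(x))}\,du .
\]
For a large enough constant $C_0\ge1$, the set where $L(x),L(x')\le C_0$ and $|L(x')-L(x)|\ge1/C_0$ has positive measure under $q\otimes q$. On this set the last display is at least $|z-z'|/C_0^3$ in absolute value. Since $f_G\ge cq$, it follows that $\mathcal I$ is at least a positive constant times $(z-z')^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
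If $R$ and $m-R$ are both at least $\eps m/2$, then replacing $\bt$ by $\bt'$ changes each of the two ratios by at most $\eps/2$. If $R<\eps m/2$, the trimmed decision is $\zero$ and the first constraint is trivial. The second holds because
\[
\frac1m\sum_i(1-t_i')\le\frac\eps2+\frac1m\sum_i(1-\delta_i)(1-t_i')\le\frac\eps2+y+\frac{\eps^2}4 .
\]
The case $m-R<\eps m/2$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
Under Assumption \ref{a2}, classify each stream by whether its sample mean is nearer to $0$ or to $\lambda_*$. Under Assumption \ref{a1}, the mixtures over $\Lambda_0$ and the mixtures over $\Lambda_1$ form disjoint compact convex subsets of $L^1$. By the Hahn--Banach theorem, after subtracting a constant, there is a bounded function $\psi$ with
\[
\max_{\lambda\in\Lambda_0}\int\psi f_\lambda<0<\min_{\lambda\in\Lambda_1}\int\psi f_\lambda .
\]
Reject hypothesis $i$ if $\sum_{l\le n}\psi(X_l^i)>0$, and apply Hoeffding's inequality.
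\end{proof}

\begin{proof}[Proof of Lemma \ref{l5}]
Condition on all auxiliary randomization, including $A$ for the staggered rule, and write $Y$ for the data at look $n$. Let $\bd^1,\dots,\bd^J$ be any decisions based on $Y$. We first show that, for every integer $k\ge1$,
\begin{equation}\label{cal}
E_\mu\max_j|D_n^\mu(\bd^j)|\le\sqrt{2\log(2J)/k}+\omega\bigl(e^{-k}+(2k+1)\rho\bigr).
\end{equation}

Draw $i_1,\dots,i_k$ independently and uniformly from $[m]$. Let $Z$ consist of these indices and their labels $\theta_{i_1},\dots,\theta_{i_k}$, and let $\mu_Z$ be the conditional law of $\bl$ given $Z$. Given the indices there are at most $2^k$ label patterns. So, outside an event of probability at most $2^ke^{-2k}\le e^{-k}$, the revealed pattern has $\mu$-probability at least $e^{-2k}$. In that case $\mu_Z\le e^{2k}\mu$.

Given $Z$, apply Theorem \ref{t1} with true prior $\mu_Z$, working prior $\mu$ and $K=2k$. Averaging over $Z$ with Jensen's inequality gives
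\begin{equation}\label{pin}
E_\mu|\bt_n^{\mu_Z}-\bt_n^\mu|_m\le\omega\bigl(e^{-k}+(2k+1)\rho\bigr).
\end{equation}

Put $V_j=m^{-1}\sum_i\delta_i^j(1-\theta_i)$ and $\hat V_j=k^{-1}\sum_l\delta_{i_l}^j(1-\theta_{i_l})$. Given $(\bl,Y)$, each $\hat V_j$ is an average of $k$ iid variables in $[0,1]$ with mean $V_j$. The maximal form of Hoeffding's inequality gives
\[
E\max_j|V_j-\hat V_j|\le\sqrt{\log(2J)/(2k)} .
\]
Since $\hat V_j$ is a function of $(Y,Z)$, the same bound holds with $E[V_j\mid Y,Z]$ in place of $V_j$. Also $E[V_j\mid Y,Z]=m^{-1}\sum_i\delta_i^jt_{n,i}^{\mu_Z}$. The triangle inequality and \eqref{pin} now prove \eqref{cal}.

Take $k=\lceil\rho^{-1/2}\rceil$. Apply \eqref{cal} to $\bd$, $\bd_n^\circ$, the decisions $\bd_{n,s}^\nu$ with $s=\lfloor jm/k\rfloor$ for $0\le j\le k$, and their complements. Thus $J=2k+6$. The $\bd_{n,s}^\nu$ are nested, so including all values of $s$ increases the maximum by at most $1/k+1/m$. The resulting bound $\eta_m$ tends to zero and does not depend on $\mu$, $\nu$, $n$ or $\bd$. Finally, $|D_n^\nu-D_n^\mu|\le|\bt_n^\mu-\bt_n^\nu|_m$ for every decision.
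\end{proof}

\begin{proof}[Proof of Lemma \ref{l6}]
Suppose that $|\bd_N^\circ-\bth|_m\le b^2/4$ and $M_N^\nu(\zero)\le b^2/4$. By Lemma \ref{l3}, $[\bd_N^\circ]_b$ meets $(b,b)$ for $\one-\bth$. This decision is $\bd_N^\circ$, $\zero$ or $\one$, and so it is among those that define $M_N^\nu(\zero)$. A second use of Lemma \ref{l3} gives a decision that meets $(2b,2b)$ for $\bt_N^\nu$. Hence $\tau^\nu\le N$. Markov's inequality and Lemma \ref{l4} prove \eqref{tight}.

Suppose next that $\tau^\nu=n\le N$. Adding $U_i/m$ moves each LIS value upward by at most $1/m$, so the chosen $\bd_{n,s}^\nu$ meets $(\alpha+1/m,\beta+1/m)$ for $\bt_n^\nu$. If $M_n^\nu(\zero)\le\eps^2/4$ and $m\ge4/\eps$, then $\mathcal C(\eps)$ holds by Lemma \ref{l3}. The probability of failure is therefore at most
\[
\PP_\mu(\tau^\nu>N)+4\eps^{-2}\sum_{n\le N}E_\mu M_n^\nu(\zero).
\]
Letting $m\to\infty$ and then $N\to\infty$ proves validity.

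Finally, let $(T,\bd)$ be any test. Let $\bd_n$ equal $\bd$ on $\{T=n\}$ and $\zero$ elsewhere. This is a decision at look $n$, also for the staggered rule. Suppose that $T=n$, that the test satisfies $\mathcal C(-\eps)$, and that $M_n^\nu(\bd_n)\le\eps^2/4$. By Lemma \ref{l3}, $[\bd]_\eps$ meets $(\alpha,\beta)$ for $\bt_n^\nu$, and so $\tau^\nu\le T$. The probability in \eqref{opt} is therefore at most
\[
\PP_\mu(\tau^\nu>N)+4\eps^{-2}\sum_{n\le N}\sup_{\bd}E_\mu M_n^\nu(\bd).
\]
The same two limits complete the proof.
\end{proof}

\end{document}
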